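# Critical Dither Frequencies and Dither-Induced Damping in Saddle Point Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the dither must be in the saddle point seeking scheme of Dürr, Zeng and Ebenbauer. For a family of scalar programs with convexity modulus $\mu$ and a fixed solution, we compute the exact asymptotics of the critical frequency. With the washout filter and a large set of initial conditions, it grows like $1/\mu$. This order suffices for smooth strongly convex programs with a nondegenerate saddle point, provided the frequencies are nonresonant. On the scalar family, a phase shift of the dither removes the growth. Moreover, on every linear program with a unique saddle point, a sufficiently large shift and fast nonresonant dithers give practical convergence from a prescribed compact set. No augmentation of the Lagrangian is needed, although the Lie bracket system is not asymptotically stable. Without filter and shift, the sign of a nonzero optimal value decides between local practical convergence and instability.

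## 1. INTRODUCTION

Extremum seeking replaces an unavailable gradient by the response to a fast periodic perturbation, the dither. Dürr et al. [2013a] apply this idea to convex programs

$$\inf_x f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m, \tag{1}$$

with $x\in\mathbb R^n$. They run extremum seeking on the Lagrangian

$$L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x) \tag{2}$$

and update the multipliers by $\dot\lambda_i=\lambda_ig_i(x)$. For a strictly convex Lagrangian they obtain practical convergence once the dither frequency $\omega$ exceeds an unspecified threshold. For linear programs they add a quadratic term to $L$.

We ask how large the threshold must be, and whether the added term is needed. The Lie bracket approximation of Dürr et al. [2013b], on which their proofs rest, cannot answer either question. It discards terms of order $1/\omega$, and these determine the behavior when the convexity is weak.

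Consider $f(x)=-x+\mu x^2/2$ with the constraint $x\le0$. The saddle point is $(0,1)$ for every $\mu\ge0$, so the solution remains well conditioned as $\mu\to0$. Nevertheless, for initial oscillation amplitudes up to a large value $R$, we show that the critical frequency satisfies

$$\lim_{\mu\downarrow0}\mu\,\omega^*(\mu)=\frac{2h}{5\alpha^2}R^2+O(R^{3/2}), \tag{3}$$

where $\alpha$ is the dither gain and $h$ is the pole of the washout filter. The filter does not affect the Lie bracket dynamics of $(x,\lambda)$, but it pumps energy into large oscillations. We also prove a general upper bound of the same order $1/\mu$. We then show that a phase shift of the dither produces damping, which is enough to solve linear programs with a unique saddle point using the plain Lagrangian (2).

There is related work in several directions. Zhu and Fridman [2022] give sufficient frequency bounds for unconstrained extremum seeking. Scheinker [2026] gives a lower bound for a sampling scheme, caused by beats between different frequencies, whereas (3) concerns a single frequency. McNamee et al. [2025] derive practical stability from stability of the model-based algorithm, a hypothesis that fails for our linear programs. The oscillations of saddle flows without strict convexity are commonly removed by augmentation (see Hauswirth et al. [2020]), and Krilašević and Grammatico [2021] remove them in extremum seeking by adding states.

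Our tool is classical higher-order averaging (see Sanders et al. [2007]), which Bousquet and Slotine [2013], Pokhrel and Eisa [2026] and Grushkovskaya and Eisa [2026] use for extremum seeking. Stabilization by fast oscillations is the subject of vibrational control (Meerkov [1980]). Lu [2022] shows that higher-order terms govern discretized bilinear saddle flows. To our knowledge, the threshold (3) and the damping result for saddle point seeking are new.

Section 2 introduces the system and a refined approximation. Section 3 contains the results, Section 4 an example, and Section 5 a summary.

## 2. PRELIMINARIES

### 2.1 Notation

The derivative of a function $\phi$ along a vector field $F$ is $F\phi$. We write $\operatorname{ad}_FG=[F,G]=FG-GF$ and $\partial_k=\partial/\partial x_k$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $\omega$, $\mu$ or the initial time $t_0$.

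### 2.2 Extremum Seeking

We study the system

$$\begin{aligned}
\dot e_k&=-h_ke_k+L(x,\lambda),\\
\dot x_k&=\sqrt{\omega_k}\,\big(c_k\eta_k\cos(\omega_kt)+\alpha_k\sin(\omega_kt)\big),\qquad \eta_k=L(x,\lambda)-h_ke_k+\beta,\\
\dot\lambda_i&=\lambda_ig_i(x),\qquad\lambda_i(t_0)>0.
\end{aligned}\tag{4}$$

For $\beta=0$ this is system (18) of Dürr et al. [2013a]. The constant $\beta\in\mathbb R$ turns the dither into $\alpha_k\sin(\omega_kt)+c_k\beta\cos(\omega_kt)$, so it changes only its phase and amplitude. Throughout, we assume the following.

- **A1** The functions $f,g_i$ are convex and $C^\infty$.
- **A2** We have $\alpha_k,c_k>0$. Either all $h_k>0$, or all $h_k=0$ and the states $e_k$ are deleted (no filter).
- **A3** We have $\omega_k=\nu_k\omega$ with distinct positive rational $\nu_k$, and $\nu_j+\nu_k\ne\nu_l$ for all $j,k,l$.

The last condition is additional to those of Dürr et al. [2013a]. It holds for $n=1$ and for the frequencies $80,\dots,85$ of their example.

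We use the coordinates $z=(x,u,e)$ with $u_i=\log\lambda_i$. Let $X$ be the drift of (4), and let $Y_k=c_k\eta_k\partial_k$ and $Z_k=\alpha_k\partial_k$. These fields and all their derivatives are bounded on each set $\mathcal Z_M=\{|x|\le M,\ |e|\le M,\ u_i\le M\}$. Put

$$p=\nabla_xL,\qquad\gamma_k=\alpha_kc_k/2,\qquad\Gamma=\operatorname{diag}(\gamma_k).$$

**Lemma 1.** For every $M$ and all large $\omega$, a time-periodic change of variables $z=\bar z+O(\omega^{-1/2})$ on $\mathcal Z_M$ transforms (4) into

$$\dot{\bar z}=F_0(\bar z)+\omega^{-1}F_1(\bar z)+O(\omega^{-3/2}), \tag{5}$$

where

$$F_0=X-\sum_k\gamma_kp_k\partial_k,\qquad F_1=\sum_k\frac{1}{4\nu_k}\big(\operatorname{ad}_{Y_k}^2+\operatorname{ad}_{Z_k}^2\big)X+Q.$$

Here $Q$ is a linear combination of brackets of length four in the $Y_k,Z_k$, each containing at least one $Z_k$. Its coefficients depend only on the $\nu_k$. The estimates depend on $f,g_i$ only through bounds on finitely many derivatives.

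The proof is in Appendix A. The field $F_0$ defines the Lie bracket system. It does not involve $\beta$.

### 2.3 Saddle Point Algorithms

In the variables $(x,\lambda)$, the field $F_0$ is the smooth saddle point flow of Dürr and Ebenbauer [2011]. Fix a saddle point $(x^*,\lambda^*)$ with value $L^*$, and let $\xi=x-x^*$. As in Dürr et al. [2013a], we use

$$V=\tfrac12\xi^\top\Gamma^{-1}\xi+\sum_i\Big(\lambda_i-\lambda_i^*-\lambda_i^*\log\frac{\lambda_i}{\lambda_i^*}\Big),$$

where the logarithmic term is omitted if $\lambda_i^*=0$. Define

$$D=-\sum_i\lambda_ig_i(x^*)\ge0,\qquad\ell=\sum_i(\lambda_i-\lambda_i^*)\nabla g_i(x^*).$$

If $f$ is $\mu$-strongly convex with $\mu\ge0$, then

$$F_0V=-\xi^\top p+L(x,\lambda)-L(x,\lambda^*)\le-D-\tfrac\mu2|\xi|^2. \tag{6}$$

For linear programs, $\ell=p$ and $F_0V=-D$.

Let $I$ be the set of constraints active at $x^*$. We call the saddle point *nondegenerate* if, for $i\in I$, the $\lambda_i^*$ are positive and the $\nabla g_i(x^*)$ are linearly independent. Then $D$ is comparable to $\sum_{i\notin I}\lambda_i$, and $|\lambda_I-\lambda_I^*|\le C(|\ell|+D)$. On each sublevel set of $V$ we therefore have

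$$V/C\le|\xi|^2+|\ell|^2+D\le CV,\qquad|\nabla_zV|\le C\sqrt V. \tag{7}$$

In particular, the change of variables in Lemma 1 alters $\sqrt V$ by $O(\omega^{-1/2})$.

A linear program with $g(x)=Ax-b$ and a unique saddle point is nondegenerate, and $A_I$ is invertible. Indeed, a solvable linear program has a strictly complementary solution (Goldman and Tucker [1956]), and a nonzero vector in the kernel of $A_I$ or $A_I^\top$ would yield a second saddle point.

Its Lie bracket system is not asymptotically stable. Since $\dot u_I=A_I\xi$ and $u_I$ is bounded, $\int\xi\,dt$ is bounded. Hence $\lambda_i(t)\le C\lambda_i(0)\exp(g_i(x^*)t)$ for $i\notin I$, and $V$ loses arbitrarily little if these multipliers start small.

Our sets of initial conditions are

$$\mathcal K_E=\{V\le E,\ |h_ke_k-L^*|\le E\text{ for all }k\},$$

with the second condition omitted when there is no filter. As long as a solution from $\mathcal K_E$ satisfies $V\le2E$, the filter equation gives

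$$|h_ke_k-L^*|\le\max\Big\{E,\ \sup_{V\le2E}|L-L^*|\Big\}. \tag{8}$$

Thus Lemma 1 applies, with a fixed $M$, up to the first time at which $V=2E$.

## 3. MAIN RESULTS

### 3.1 Main Idea

We begin with a heuristic calculation. Take $f(x)=-x$, $g(x)=x$ and no filter. In the coordinates $(x,u)$, the divergence of (4) is $c\sqrt\omega(\lambda-1)\cos(\omega t)$. Near the saddle point, $x$ carries the ripple $\omega^{-1/2}(c\beta\sin(\omega t)-\alpha\cos(\omega t))$. The multiplier integrates this ripple and acquires the component $-\omega^{-3/2}c\beta\cos(\omega t)$. The mean divergence is therefore $-c^2\beta/(2\omega)$.

So a positive $\beta$ should damp the oscillation, and a negative $\beta$ should excite it. A filter acts like a state-dependent $\beta$. The next lemma provides the exact formula on which we base the proofs.

**Lemma 2.** Let $f$ be affine and $g(x)=Ax-b$. Put $\zeta_k=L-h_ke_k$, $\rho_k=c_k^2/(4\nu_k)$, $S=\sum_i\lambda_ig_i^2$ and $q_k=\sum_iA_{ik}\lambda_ig_i$. Then

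$$F_1V=\sum_k\rho_k\Big\{\eta_kp_k^2+\frac{\xi_k}{\gamma_k}\big[-3\eta_kq_k+(S+h_k\zeta_k+2h_k\beta)p_k\big]\Big\}+\xi^\top P(p), \tag{9}$$

where $P$ is a homogeneous cubic map that does not depend on $\beta$.

**Proof.** First, $X$ is affine in $x$, so $\operatorname{ad}_{Z_k}^2X=0$.

Second, let $J_k=[\partial_k,X]=\sum_iA_{ik}\partial_{u_i}+p_k\sum_j\partial_{e_j}$. We have

$$X\eta_k=S-h_k\zeta_k,\quad J_k\eta_k=q_k-h_kp_k,\quad\partial_kS=2q_k,\quad[\partial_k,J_k]=0.$$

Hence $[\eta_k\partial_k,X]=\eta_kJ_k-(S-h_k\zeta_k)\partial_k$. Bracketing once more gives

$$\operatorname{ad}^2_{\eta_k\partial_k}X=\eta_kp_kJ_k+\big[-\eta_k(q_k-h_kp_k)-\eta_k(2q_k-h_kp_k)+(S-h_k\zeta_k)p_k\big]\partial_k.$$

Since $J_kV=p_k$, $\partial_kV=\xi_k/\gamma_k$ and $\eta_k=\zeta_k+\beta$, this yields the sum in (9).

Third, the fields $Y_k,Z_k$ move only $x$. By induction, a bracket of length $j$ in the $Y_k$ alone is affine in $x$, with an $x$-Jacobian that is homogeneous of degree $j$ in $p$. By a second induction, a bracket of length $j$ containing some $Z_k$ has coefficients that depend only on $p$ and are homogeneous of degree $j-1$. Thus $QV=\xi^\top P(p)$. □

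### 3.2 The Critical Frequency

We first give an upper bound. The cross term in its Lyapunov function is the one used for model-based flows in Tang et al. [2020].

**Theorem 1.** Let $f$ be $\mu$-strongly convex with $0<\mu\le1$, and let the saddle point be nondegenerate. For every $E>0$ there is $C$ such that, for $\omega\ge C/\mu$, all solutions of (4) starting in $\mathcal K_E$ satisfy $V\le2E$ and

$$\sqrt{V(t)}\le C\Big(\exp\big(-\mu(t-t_0)/C\big)+\frac1{\sqrt\omega}+\frac1{\mu\omega}\Big).$$

For fixed dimensions and controller parameters, $C$ is uniform over problems with common bounds on $|x^*|$, $|\lambda^*|$ and the local $C^j$ norms of $f,g_i$, and with common positive lower bounds on $\lambda_i^*-g_i(x^*)$ and the least singular value of the active constraint Jacobian.

**Proof.** On $\{V\le3E\}$ we have $p=\ell+O(|\xi|)$ and $F_0\ell=O(|\xi|+D)$. Therefore

$$F_0(\xi^\top\ell)\le-\tfrac12\ell^\top\Gamma\ell+C(|\xi|^2+D).$$

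Let $\tilde V=V+\chi\mu\,\xi^\top\ell$ with a small constant $\chi>0$ independent of $\mu$. By (6) and (7),

$$|\tilde V-V|\le V/10,\qquad F_0\tilde V\le-\mu\tilde V/C,\qquad|\nabla_z\tilde V|\le C\sqrt{\tilde V}.$$

Along (5) we obtain $\dot{\tilde V}\le-\mu\tilde V/C+C\sqrt{\tilde V}/\omega$, and hence

$$\sqrt{\tilde V(t)}\le\exp\big(-\mu(t-t_0)/C\big)\sqrt{\tilde V(t_0)}+C/(\mu\omega).$$

We return to the original variables at a cost of $O(\omega^{-1/2})$. If $\mu\omega$ is large, the resulting estimate prevents $V$ from reaching $2E$, so it holds for all $t\ge t_0$. □

To show that the order $1/\mu$ cannot be improved, let $n=m=1$, $\nu_1=1$, drop the indices, and consider

$$f(x)=-x+\tfrac\mu2x^2,\qquad g(x)=x,\qquad0\le\mu\le1. \tag{10}$$

Define the amplitude

$$r=\sqrt{2\gamma V}=\sqrt{x^2+2\gamma(\lambda-1-\log\lambda)}.$$

For $\mu=0$, the Lie bracket system contains the planar system

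$$\dot x=\gamma(1-\lambda),\qquad\dot\lambda=\lambda x. \tag{11}$$

Its cycles are the level curves of $r$, and $r$ is the largest constraint violation on a cycle. Let $\langle\cdot\rangle_r$ denote the time average over that cycle.

For $h>0$, let $\hat e(x,\lambda)$ be the periodic solution of $\dot e=-he+(\lambda-1)x$ along the cycles, and define

$$\kappa_0(r)=\frac{ch}{\alpha}\,\frac{\langle\hat e\lambda x^2\rangle_r}{\langle x^2\rangle_r}. \tag{12}$$

For $h=0$, put $\kappa_0=0$.

**Lemma 3.** For $h>0$,

$$\kappa_0(r)=\frac{2h}{5\alpha^2}r^2+O(r^{3/2})\quad(r\to\infty),\qquad\kappa_0(r)\sim-\frac{ch\,r^2}{2\alpha(h^2+4\gamma)}\quad(r\to0).$$

The proof is in Appendix B.

Fix $0<\varepsilon<R$ and any $M$ such that $|x|,\lambda\le M$ whenever $r\le2R$. Let $E=R^2/(2\gamma)$.

**Definition 1.** A frequency $\omega$ is **admissible** for $\mu$ if every solution of (4) starting in $\mathcal K_E$, at any $t_0$, satisfies $|x(t)|,\lambda(t)\le M$ for all $t\ge t_0$ and $\limsup_{t\to\infty}r(t)\le\varepsilon$. The **critical frequency** $\omega^*(\mu)$ is the supremum of the inadmissible frequencies, or zero if there are none.

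**Theorem 2.** Consider (4) with (10), and let

$$\sigma=\max_{\varepsilon\le r\le R}\kappa_0(r)-\frac{c\beta}{\alpha}.$$

(a) If $\sigma>0$, then $\lim_{\mu\downarrow0}\mu\,\omega^*(\mu)=\sigma$. Moreover, for each $\sigma'\in(0,\sigma)$ there is $\omega_1$, independent of $\mu$, such that no $\omega\ge\omega_1$ with $\mu\omega\le\sigma'$ is admissible. This includes $\mu=0$.

(b) If $\sigma<0$, then $\sup_{0\le\mu\le1}\omega^*(\mu)<\infty$.

For $\beta=0$ and $h>0$, part (a) and Lemma 3 give (3).

**Proof.** We proceed in three steps. Let $F_0,F_1$ denote the fields for $\mu=0$, and put $\kappa=\kappa_0-c\beta/\alpha$.

*First, we average $F_1V$ over a cycle.* For $\mu=0$ we have $L=xp$ and $S=xq=\lambda x^2$. Along (11), $\dot L=S-\gamma p^2$. Since $2\rho/\gamma=c/\alpha$, formula (9) becomes

$$F_1V=\frac{c}{2\alpha}\big[-2\eta S-\eta\dot L+h\zeta L+(S+2h\beta)L\big]+xP(p).$$

The reflection $x\mapsto-x$ maps each cycle to itself and reverses time. Hence $L$, $SL$ and $xP(p)$ have mean zero.

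For $e=\hat e$ we have $\zeta=\dot{\hat e}$, $L=\zeta+h\hat e$ and $\dot L=\dot\zeta+h\zeta$. Thus

$$\langle\eta\dot L\rangle_r=h\langle\zeta^2\rangle_r=h\langle\zeta L\rangle_r.$$

For $h=0$ we have $\zeta=L$, and all three expressions vanish. Finally, $\lambda=1-\dot x/\gamma$ gives $\langle S\rangle_r=\langle x^2\rangle_r$. Consequently,

$$\langle F_1V\rangle_r=-\frac c\alpha\big(\beta\langle S\rangle_r-h\langle\hat eS\rangle_r\big)=\kappa(r)\langle x^2\rangle_r. \tag{13}$$

*Second, we remove the oscillating parts.* Let $\phi=\phi_0+(e-\hat e)\phi_1$, with $\phi_0,\phi_1$ smooth functions of $(x,\lambda)$ on $\{r>0\}$. Integration around the cycles gives a smooth $\psi_0$ with $\phi_0+F_0\psi_0=\langle\phi_0\rangle_r$. With $\Phi_s$ the flow of (11), put

$$\psi_1=\int_0^\infty\exp(-hs)\,\phi_1\circ\Phi_s\,ds.$$

This function is smooth, because it reduces to an integral over one period, and it satisfies $F_0\psi_1=h\psi_1-\phi_1$. Since $F_0(e-\hat e)=-h(e-\hat e)$, the function $\psi=\psi_0+(e-\hat e)\psi_1$ solves

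$$\phi+F_0\psi=\langle\phi_0\rangle_r.$$

Without a filter, only $\psi_0$ is needed.

Both $F_1V$ and $-x^2$ are affine in $e$, so they have such correctors, say $\psi$ and $\psi'$. Put $\tilde V=V+\psi/\omega+\mu\psi'$. For general $\mu$, the fields in (5) differ from $F_0,F_1$ by $O(\mu)$, and the derivative of $V$ along the Lie bracket system is $-\mu x^2$. By (13), along (5),

$$\dot{\tilde V}=\langle x^2\rangle_r\Big(\frac{\kappa(r)}\omega-\mu\Big)+O\big((\omega^{-1}+\mu)(\omega^{-1/2}+\mu)\big). \tag{14}$$

This is uniform on each annulus $0<r_1\le r\le r_2$ with $e$ bounded. The state $e$ is uniformly bounded as long as $|x|,\lambda\le M$.

*Third, we use the annuli as barriers.* On such an annulus, $\tilde V(\bar z)-V(z)\to0$ uniformly as $\mu,\omega^{-1}\to0$.

Let $0<\sigma'<\sigma$. Choose $r_1<r_2$ in $(\varepsilon,R)$ with $\kappa>\sigma'$ on $[r_1,r_2]$. If $\mu\omega\le\sigma'$ and $\omega$ is large, (14) is positive on this annulus. A solution that starts at $r=R$ and obeys the bound $M$ then cannot cross the annulus inward. Hence $\omega$ is inadmissible.

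Next, let $\sigma''>\sigma>0$. For a small $d>0$, we have $\kappa<\sigma''$ on $[\varepsilon-d,R+d]$. If $\mu\omega\ge\sigma''$ and $\mu$ is small, (14) is at most $-\mu/C$ on this annulus. During any passage through it, $r$ can increase by at most $o(1)$, and the passage lasts a finite time. Solutions from $\mathcal K_E$ therefore stay below $R+d$, reach the inner boundary, and remain below $\varepsilon$ afterwards. Hence $\omega$ is admissible. This proves (a).

If $\sigma<0$, then (14) is at most $-(\omega^{-1}+\mu)/C$ on a slightly enlarged annulus, for all large $\omega$ and all $\mu$ in some interval $[0,\mu_1]$. The same argument gives admissibility. For $\mu\in[\mu_1,1]$, Theorem 1 gives a common threshold. This proves (b). □

### 3.3 Linear Programs

The damping in Theorem 2(b) persists in every dimension. Define

$$\beta_{\rm eff}=\begin{cases}\beta&\text{with filters},\\ \beta+L^*&\text{without filters}.\end{cases}$$

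Recall that $L^*$ is the optimal value of (1).

**Theorem 3.** Let (1) be a linear program with a unique saddle point. There is a nondecreasing positive function $K_0$, depending on the program and the controller parameters other than $\beta$ and $\omega$, such that the following holds for every $E>0$.

(a) If $\beta_{\rm eff}\ge K_0(E)E$, there is $C$ such that, for $\omega\ge C$, all solutions of (4) starting in $\mathcal K_E$ satisfy $V\le2E$ and

$$\sqrt{V(t)}\le C\Big(\exp\Big(-\frac{t-t_0}{C\omega}\Big)+\frac1{\sqrt\omega}\Big),\qquad\Big|\frac1T\int_{t_0}^{t_0+T}x\,dt-x^*\Big|\le\frac CT$$

for all $t\ge t_0$ and $T>0$.

(b) If $\beta_{\rm eff}\le-K_0(E)E$, there is $C$ such that, for $\omega\ge C$, some solution starting in $\mathcal K_{C/\omega}$ reaches $V=E$.

Since $K_0(E)E\to0$ as $E\to0$, every positive $\beta_{\rm eff}$ gives practical convergence on a neighborhood independent of $\omega$. Every negative $\beta_{\rm eff}$ rules out practical stability. In case (a), the time average converges to the exact solution at a fixed frequency.

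**Proof.** Subtract $L^*$ from $f$. With filters, we compensate by shifting $e_k$ by $L^*/h_k$. Without filters, we add $L^*$ to $\beta$. We may thus assume $L^*=0$ and $\beta=\beta_{\rm eff}$.

In this proof, $K$ denotes constants that are independent of $\beta$ and nondecreasing in $E$, whereas $C$ may depend on $\beta$. We work up to the first time at which $V(z)=2E$, so that $V(\bar z)\le3E$ for large $\omega$.

*First, we isolate the terms with $\beta$.* We have $L=p^\top\xi-D$. From (7) and (8), for large $\omega$,

$$|\xi|+|p|+|q|\le K\sqrt V,\qquad S+|L|\le KV,\qquad|\zeta_k|\le KE.$$

Substituting $\eta_k=\beta+\zeta_k$ in (9) gives

$$F_1V=\beta\sum_k\rho_k\Big(p_k^2+\frac{2h_k\xi_kp_k-3\xi_kq_k}{\gamma_k}\Big)+\mathcal R,\qquad|\mathcal R|\le KEV. \tag{15}$$

*Second, we correct $V$.* Let $\chi=\min_k\rho_k/\gamma_k$ and

$$\Psi=\sum_k\rho_k\Big(\frac{3\xi_kp_k}{\gamma_k}+\frac{h_k\xi_k^2}{\gamma_k^2}\Big)-\chi\,\xi^\top p.$$

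Using $F_0\xi_k=-\gamma_kp_k$ and $F_0p_k=q_k$, we obtain from (15)

$$F_1V+\beta F_0\Psi=-\beta H+\mathcal R,\qquad H=\sum_k(2\rho_k-\chi\gamma_k)p_k^2+\chi\,\xi^\top q.$$

With $A_i$ the rows of $A$,

$$\xi^\top q=\sum_i\lambda_i(A_i\xi)\big(A_i\xi+g_i(x^*)\big)\ge\sum_{i\in I}\lambda_i(A_i\xi)^2-KD.$$

The matrix $A_I$ is invertible, and the active multipliers are bounded below on $\{V\le3E\}$. Hence (7) gives $H\ge V/K-KD$. Fix one $K$ for this bound and for (15), and put $K_0(E)=2K^2$.

Let $\tilde V=V+\beta\Psi/\omega$. Then $\tilde V=V(1+O(1/\omega))$ and $|\nabla_z\tilde V|\le C\sqrt V$. Along (5),

$$\dot{\tilde V}=-D+\omega^{-1}(-\beta H+\mathcal R)+O(\omega^{-3/2}\sqrt V). \tag{16}$$

*Third, we consider the two signs.* If $\beta\ge2K^2E$ and $\omega\ge\beta K$, then

$$\dot{\tilde V}\le\frac1\omega\Big(-\frac\beta{2K}V+C\sqrt{V/\omega}\Big).$$

Integrating the resulting linear inequality for $\sqrt{\tilde V}$ gives the first estimate in (a). It also shows that $V$ never reaches $2E$ for large $\omega$. The second estimate follows by integrating the exact identity $\dot u_I=A_I\xi$ of (4), since $u_I$ is bounded.

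For (b), set the inactive multipliers to zero. This invariant system is (4) for the program with the inactive constraints deleted. That program again has a unique saddle point, and $D=0$. We enlarge $K$ to cover it. For $\beta\le-2K^2E$, (16) gives

$$\dot{\tilde V}\ge\frac1\omega\Big(\frac{|\beta|}{2K}V-C\sqrt{V/\omega}\Big).$$

Start with $V=C_1/\omega$ and $e=0$, where $C_1$ is a sufficiently large constant. Then $\tilde V$ grows exponentially until $V=2E$, which happens in finite time. By continuous dependence on initial conditions, solutions of the full system with sufficiently small positive inactive multipliers reach $V=E$. □

## 4. EXAMPLE

Consider the program

$$\min\ f_0-x+\tfrac\mu2x^2\quad\text{s.t. } x\le0,$$

whose optimal value is $f_0$. Neither its solution nor the Lie bracket dynamics of $(x,\lambda)$ depend on $f_0$.

First take $h=\beta=0$, which is the basic loop (15) of Dürr et al. [2013a]. The constant $f_0$ acts as $\beta$, so Theorem 2 applies with $\sigma=-cf_0/\alpha$ for every $R$. For $\mu=0$ and $f_0=1$, every sufficiently large frequency is admissible. For $\mu=0$ and $f_0=-1$, no sufficiently large frequency is admissible. More generally, $f_0<0$ gives $\omega^*(\mu)\sim c|f_0|/(\alpha\mu)$.

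Now take $h>0$, so that the filter removes $f_0$. For $\beta=0$, Lemma 3 shows that $\sigma<0$ for small $R$ and $\sigma>0$ for large $R$. The unshifted scheme therefore solves this linear program locally, but not semi-globally.

For the gains $\alpha=c=0.2$ and $h=1$ used in the simulation of Dürr et al. [2013a], the right side of (3) is $10R^2+O(R^{3/2})$. For general gains, the shift at which $\sigma$ changes sign is $\beta=(\tfrac25+o(1))hE$ as $E\to\infty$. Thus, with a filter, the shift in Theorem 3(a) must in general grow at least linearly with $E$.

## 5. SUMMARY AND OUTLOOK

For nondegenerate strongly convex programs and nonresonant dithers, the frequency required by the unshifted, filtered scheme is of order $1/\mu$ in the worst case over large initial sets. We obtained the exact constant on a scalar family. A phase shift removes this dependence on that family. It also yields practical convergence on all linear programs with a unique saddle point, without augmentation or additional states.

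The damping is weak, and the convergence estimate of Theorem 3 has time scale $\omega$. It therefore does not provide the frequency-independent settling time that Dürr et al. [2013a] require in their definition of practical attractivity. We have not treated linear programs with several saddle points or general nonlinear programs without strong convexity. It is also open whether, without filters and for $n\ge2$, every fixed positive $\beta_{\rm eff}$ gives semi-global practical convergence.

## Appendix A. PROOF OF LEMMA 1

Let $\theta=\omega t$ and $\delta=\omega^{-1/2}$. Then $dz/d\theta=\delta G(\theta)+\delta^2X$, with

$$G=\sum_k\sqrt{\nu_k}\,\big(Y_k\cos(\nu_k\theta)+Z_k\sin(\nu_k\theta)\big).$$

In this appendix, $\langle\cdot\rangle$ denotes the mean over a common period in $\theta$, and a prime denotes $\partial/\partial\theta$.

Substituting the time-$s$ flow of a field $W(\theta)$ transforms a field $F(\theta)$ into one with the Taylor expansion

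$$\sum_{j\ge0}\frac{s^j}{j!}\operatorname{ad}_W^jF-\sum_{j\ge0}\frac{s^{j+1}}{(j+1)!}\operatorname{ad}_W^jW'. \tag{A.1}$$

All fields below have bounded derivatives on $\mathcal Z_{M+1}$. The substitutions are therefore well defined on $\mathcal Z_M$ for small $\delta$, and the Taylor remainders are uniform.

First take $s=\delta$ and the zero-mean primitive of $G$,

$$W=\sum_k\nu_k^{-1/2}\big(Y_k\sin(\nu_k\theta)-Z_k\cos(\nu_k\theta)\big).$$

The new field is $\delta^2G_2+\delta^3G_3+\delta^4G_4+O(\delta^5)$, where

$$G_2=X+\tfrac12[W,G],\quad G_3=[W,X]+\tfrac13\operatorname{ad}_W^2G,\quad G_4=\tfrac12\operatorname{ad}_W^2X+\tfrac18\operatorname{ad}_W^3G.$$

Since the $\nu_k$ are distinct, $\langle G_2\rangle=X+\tfrac12\sum_k[Y_k,Z_k]=F_0$. By A3, every product of three input harmonics has mean zero, so $\langle G_3\rangle=0$.

Next take $s=\delta^2$ and the zero-mean primitive $W_2$ of $G_2-F_0$. This replaces $G_2$ by $F_0$, leaves $G_3$ unchanged, and adds $[W_2,F_0]+\tfrac12[W_2,W_2']$ to $G_4$.

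Two further substitutions, with $s=\delta^3$ and $s=\delta^4$, remove $G_3$ and the oscillating part of the fourth-order term. Their other effects are $O(\delta^5)$. Returning to the time $t$ gives (5), with

$$F_1=\tfrac12\langle\operatorname{ad}_W^2X\rangle+Q,\qquad Q=\tfrac18\langle\operatorname{ad}_W^3G\rangle+\tfrac12\langle[W_2,W_2']\rangle.$$

Orthogonality of the harmonics gives the stated form of the first term.

Finally, consider the terms of $Q$ that involve only the $Y_k$. In these terms, $G$ is even in $\theta$, $W$ and $W_2'$ are odd, and $W_2$ is even. Both expressions averaged in $Q$ are therefore odd, and their means vanish. □

## Appendix B. PROOF OF LEMMA 3

**Large amplitudes.** On a cycle of (11),

$$U:=\lambda-1-\log\lambda=\frac{r^2-x^2}{2\gamma},\qquad\dot U=(\lambda-1)x.$$

The periodic function $w=U-\hat e$ satisfies $\dot w=h(U-w)$. Hence $0\le w\le r^2/(2\gamma)$ and $|\hat e|\le r^2/(2\gamma)$. We split the cycle into two arcs.

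On the arc $\lambda<1$, the state $x$ rises from $-r$ to $r$ at speed at most $\gamma$. This takes time at least $2r/\gamma$, during which $|\dot U|\le r$. At the end of the arc, $U=0$ and

$$|w|=|\hat e|\le\frac{r^2}{2\gamma}\exp(-2hr/\gamma)+\frac rh=O(r).$$

Moreover, $U\le(1-\lambda)^2/(2\lambda^2)$ on this arc, so

$$\int\lambda\,dt=\int_{-r}^r\frac{\lambda\,dx}{\gamma(1-\lambda)}\le C\int_{-r}^r\frac{dx}{\sqrt{r^2-x^2}}=O(1).$$

The arc thus contributes $O(r^2)$ to $\oint\lambda x^2dt$ and $O(r^4)$ to $\oint\hat e\lambda x^2dt$.

On the arc $\lambda>1$, we have $\lambda-1\ge\max\{U,\sqrt U\}\ge U^{3/4}$. Its duration is at most

$$C\int_{-r}^r(r^2-x^2)^{-3/4}dx=O(r^{-1/2}).$$

Since $\dot w=O(r^2)$, it follows that $w=O(r^{3/2})$ on this arc. Thus $\hat e=U+O(r^{3/2})$ there. Using $\lambda\,dt=dt+|dx|/\gamma$ and adding both arcs, we find

$$\oint x^2dt=\oint\lambda x^2dt=\frac{2r^3}{3\gamma}+O(r^2),$$

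$$\oint\hat e\lambda x^2dt=\frac1{2\gamma^2}\int_{-r}^r(r^2-x^2)x^2dx+O(r^{9/2})=\frac{2r^5}{15\gamma^2}+O(r^{9/2}).$$

The quotient is $r^2/(5\gamma)+O(r^{3/2})$. With $\gamma=\alpha c/2$, the first formula follows from (12).

**Small amplitudes.** As $r\to0$, the period tends to $2\pi/\sqrt\gamma$. With $\vartheta=\sqrt\gamma\,t$, uniformly over a period,

$$\frac xr\to\cos\vartheta,\qquad\frac{\lambda-1}r\to\frac{\sin\vartheta}{\sqrt\gamma},\qquad\frac{\hat e}{r^2}\to\frac{h\sin2\vartheta-2\sqrt\gamma\cos2\vartheta}{2\sqrt\gamma\,(h^2+4\gamma)}.$$

Hence $\langle\hat e\lambda x^2\rangle_r\sim-r^4/(4(h^2+4\gamma))$ and $\langle x^2\rangle_r\sim r^2/2$, which gives the second formula. □
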